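\documentclass[10pt,b5paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{lmodern}
\usepackage{geometry}
\usepackage{titlesec}
\titleformat{\paragraph}[runin]{\normalfont\itshape}{}{0pt}{}[.]
\titlespacing*{\paragraph}{0pt}{0.7em}{0.5em}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}

\title{Absolute deviations of sums\\ about a prescribed centre:\\
when do they determine the law?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
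\maketitle

\begin{abstract}
Let $S_n$ be a sum of $n$ independent copies of $X$. Klebanov asked how much of
the law of $X$ is determined by the sequence $\E|S_n|$. We consider laws that
charge both half-lines and are either lattice or satisfy Cram\'er's condition,
with no assumption of symmetry. Among such laws with all exponential moments
finite, the sequence determines the law up to sign. Among those with a
meromorphic moment generating function, it determines that function up to an
explicit change of variable.

For a centred target with all exponential moments, and with both laws satisfying
Cram\'er's condition, we drop the tail assumption on the unknown law. It is then
the target up to sign, or else $\E e^{tX}<\infty=\E|X|e^{tX}$ for some $t\ne0$.
Away from the mean, such critical tails do destroy uniqueness: for every
sufficiently large drift we construct a non-normal law with a positive analytic
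density and the same $\E|S_n|$ as the Gaussian walk with that drift.
\end{abstract}

% =====================================================================
\section{Introduction}

Let $X_1,X_2,\dots$ be independent copies of $X$, put $S_n=X_1+\dots+X_n$, and
suppose that the absolute deviations $\E|S_n-nr|$, $n\ge1$, are given for one
value of $r$. We ask whether they determine the law. Replacing $X$ by $X-r$, we
take $r=0$. The sign of $X$ is lost, and if $X$ has constant sign then
$\E|S_n|=n|\E X|$ records only the mean. Two cases remain.

\begin{itemize}
\item \textbf{The fold at the mean, $\E X=0$.} For light tails, $\E|S_n|$ has an
expansion in the powers $n^{1/2-k}$, and each new coefficient involves two new
moments of $X$.
\item \textbf{The fold in the tail, $\E X\ne0$.} For light tails, everything
except the mean has to be read from an exponentially small correction to
$n|\E X|$.
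\end{itemize}

\paragraph{What is known}
The direct problem is well understood. For the binomial about a prescribed
centre, Elezovi\'c~\cite{elezovic} gives every coefficient of the tail expansion
in closed form, with its dependence on the lattice defect of the centre. The
present paper inverts expansions of that kind.

The inverse problem is Klebanov's. Braverman, Mallows and Shepp~\cite{bms} proved
that $\E|S_n|=\sqrt{2n/\pi}$ characterizes the normal law among
\emph{symmetric} laws, and that the fair $\pm1$ step is determined among all
laws. They also found coincidences: the two-sided exponential law, the sum of two
fair signs and a centred geometric law all have the same sequence.

Lara Benitez~\cite{lara} has recently shown that without symmetry the normal law
is not characterized. His example is purely atomic, has heavy tails, and violates
Cram\'er's condition
\begin{equation}\tag{C}\label{eq:C}
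\limsup_{|\xi|\to\infty}|\E e^{i\xi X}|<1 .
\end{equation}
He leaves open whether an example can have a density, or all moments. As reported
in \cite[\S\S1, 2.1]{lara}, Il'inskii and Chistyakov proved Gaussian uniqueness
under \eqref{eq:C} when the characteristic function is real near zero, and found
distinct symmetric laws satisfying \eqref{eq:C} with the same sequence. A general
uniqueness theorem therefore needs more than \eqref{eq:C}.

Two neighbouring results use other data. Kwa\'snicki~\cite{kwasnicki} recovers a
walk from the whole laws of the positive parts $S_n^+$. Larsen~\cite{larsen}
recovers most centred finitely supported walks on $\Z$ from their return
probabilities. We borrow Larsen's plan: Laplace's method yields the difference of
two branches of an inverse function, and monodromy is used to separate them. Our
way of separating them is different, and applies to transcendental functions.

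\paragraph{What is proved here}
Write $M(t)=\E e^{tX}$. Call $X$ \emph{admissible} if it takes both signs with
positive probability, if it is lattice (with any offset) or satisfies
\eqref{eq:C}, and if $M$ is finite near $0$ and extends meromorphically to $\C$.

\begin{itemize}
\item \textbf{Uniqueness without symmetry} (Theorem~\ref{thm:main},
Corollary~\ref{cor:unique}). Two admissible laws with the same sequence have the
same generating function, up to a shift and a sign in a suitable variable. If
both have all exponential moments, they agree up to sign. This holds at every
centre, and covers all two-sided bounded laws that are lattice or have a density.
\item \textbf{No tail assumption on the unknown law} (Theorem~\ref{thm:free}). At
the mean, with both laws satisfying \eqref{eq:C}, a target with all exponential
moments can be imitated only by a law with a critical exponential tail. For the
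normal target, $M$ must also have a complex zero.
\item \textbf{A smooth counterexample in the tail} (Theorem~\ref{thm:example}).
About any sufficiently distant centre, the normal law shares all its absolute
deviations with a non-normal law that has an analytic density and exponential
tails.
\end{itemize}

We do not settle whether a counterexample with a density exists for the normal
law folded at its mean; see Remark~\ref{rem:open}.

Throughout, a tilde marks the objects attached to a second variable $\tilde X$,
and $[v^k]$ extracts a coefficient. We use the Landau--Pringsheim theorem: a
finite abscissa of convergence of the Laplace transform of a positive measure is
a singular point of the transform \cite[Ch.~II, \S5]{widder}.

% =====================================================================
\section{The expansion, averaged over the lattice defect}
\label{sec:expansion}

Let $X$ be admissible. If its support generates a discrete group, write that
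group as $d\Z$ with $d>0$; otherwise put $d=0$. Define
\[
w(t):=\frac d2\coth\frac{dt}2\quad(d>0),\qquad w(t):=\frac1t\quad(d=0).
\]
Then $w$ is a covering map from $\C$ onto the Riemann sphere minus
$\{\pm d/2\}$. Since $M$ has period $2\pi i/d$ when $d>0$, we can write
\begin{equation}\label{eq:Phi}
M(t)=\Phi(w(t)),
\end{equation}
with $\Phi$ meromorphic off $\{\pm d/2\}$ and $\Phi(\infty)=1$.

Assume $\mu:=\E X\ge0$. The interval on which $M$ is finite ends at poles or at
infinity, and $M$ tends to $\infty$ at both ends. So $M$ has a unique minimum
$s_*=M(\tau)$ there, with $\tau\le0$, and $\tau=0$ exactly when $\mu=0$. Define
$t(v)$ near $v=0$, and then $W$, by
\begin{equation}\label{eq:W}
\begin{gathered}
M(t(v))=s_*e^{v^2/2},\qquad t(0)=\tau,\quad t'(0)>0,\\
W(v):=w(t(v))-w(t(-v)).
\end{gathered}
\end{equation}

\begin{proposition}[The mean coefficients]\label{prop:expansion}
The differences $D_n:=\E S_{n+1}^--\E S_n^-$ have a complete expansion
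\[
D_n\sim s_*^{\,n}\,n^{-1/2}\sum_{k\ge0}c_k(n)\,n^{-k},
\]
where each $c_k(n)$ is an absolutely convergent trigonometric series in $n$. Its
Ces\`aro mean is
\begin{equation}\label{eq:mean}
\bar c_k=\frac{(-1)^k(2k-1)!!}{2\sqrt{2\pi}}\;
[v^{2k}]\,\bigl(1-s_*e^{v^2/2}\bigr)W'(v),
\end{equation}
and $\bar c_0\ne0$.
\end{proposition}

\begin{proof}
On a vertical line to the left of $0$ one has
$x^-=\frac1{2\pi i}\int e^{tx}t^{-2}\,dt$. Hence
\[
D_n=\frac1{2\pi i}\int_{\tau-i\infty}^{\tau+i\infty}
M(t)^n\,\frac{M(t)-1}{t^2}\,dt .
\]
This remains valid for $\tau=0$, because the integrand is then regular at $0$.

Suppose \eqref{eq:C} holds. It fails for a law exactly when
$\cos\xi(X_1-X_2)\to1$ in probability along a sequence $\xi\to\infty$, so it is
preserved by exponential tilting. Thus $|M(\tau+i\xi)|$ is bounded away from
$s_*$ outside any neighbourhood of $\xi=0$. Laplace's method gives the expansion,
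with constant $c_k$, and the kernel is $t^{-2}=-w'(t)$.

Suppose instead that $X\in\gamma+h\Z$ with $h$ maximal, and put
$\omega_j=e^{2\pi ij\gamma/h}$. Then
\[
D_n=\sum_{j\in\Z}\frac{\omega_j^{\,n}}{2\pi i}
\int_{\tau-i\pi/h}^{\tau+i\pi/h}M(t)^n\,
\frac{\omega_jM(t)-1}{(t+2\pi ij/h)^2}\,dt .
\]
On the segment, $|M|$ attains its maximum only at $\tau$. The amplitudes are
holomorphic and $O((1+j^2)^{-1})$ on a fixed neighbourhood of it. Laplace's
method therefore applies termwise, with summable remainders, and $c_k(n)$ is a
function of the lattice defect $\{n\gamma/h\}$. Averaging over $n$ keeps the
terms with $\omega_j=1$. The corresponding numbers $2\pi j/h$ form the group
$(2\pi/d)\Z$, or $\{0\}$ if $d=0$. Their kernels $(t+2\pi ij/h)^{-2}$ sum to
$-w'(t)$.

In both cases the $\bar c_k$ are the Laplace coefficients of
\[
\frac1{2\pi i}\int M^n(1-M)\,w'(t)\,dt
=\frac{s_*^{\,n}}{2\pi i}\int e^{nv^2/2}
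\bigl(1-s_*e^{v^2/2}\bigr)\frac{d}{dv}w(t(v))\,dv .
\]
The even part of $\frac d{dv}w(t(v))$ is $W'/2$, which gives \eqref{eq:mean}. If
$\mu>0$, then $s_*<1$ and $W'(0)\ne0$. If $\mu=0$, then $W(v)\sim2\sigma/v$ with
$\sigma^2=\E X^2$. Either way $\bar c_0\ne0$.
\end{proof}

We say that $X$ and $\tilde X$ \emph{have the same deviations} if
$\E|S_n|=\E|\tilde S_n|$ for all large $n$. When one of them is centred we ask
only that the difference be $O(n^{-K})$ for every $K$.

\begin{corollary}[What the expansion records]\label{cor:W}
Admissible variables with nonnegative means and the same deviations have the same
$\mu$, $s_*$ and $W$. If $\mu=0$ they have the same variance.
\end{corollary}

\begin{proof}
We have $\mu=\lim\E|S_n|/n$ and $\E|S_n|=n\mu+2\E S_n^-$. If $\mu=0$ then
$s_*=1$, and otherwise $s_*=\limsup|D_n|^{1/n}$. An almost periodic sequence that
tends to zero vanishes identically, so $c_k=\tilde c_k$ by induction on $k$. Now
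\eqref{eq:mean} determines the even function $W'$, hence the odd function $W$.
\end{proof}

% =====================================================================
\section{The inverse problem: the law from two branches}
\label{sec:inverse}

The function $W$ is only the odd part of a local inverse of $\Phi$, up to a
factor $2$. Locally nothing constrains the even part. Globally it is fixed up to
a constant and a sign.

\begin{theorem}[The generating function is determined]\label{thm:main}
Let $X$ and $\tilde X$ be admissible and have the same deviations. Then, for some
sign and some $c\in\R$,
\begin{equation}\label{eq:main}
\tilde\Phi(w)=\Phi(\pm w+c).
\end{equation}
\end{theorem}

The proof uses two classical theorems. By a \emph{branch} we mean a germ of a
local inverse.

\paragraph{Iversen's theorem \cite{iversen}}
Given a branch at $s_0$ of the inverse of a nonconstant meromorphic function on
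$\C$, every path from $s_0$ can be uniformly approximated by paths from $s_0$
along which the branch continues analytically.

By \eqref{eq:Phi} this applies to $\Phi$ and $\tilde\Phi$. Continuability along a
path persists under small perturbations of the path, so finitely many branches
can be continued together.

\paragraph{The Thullen--Remmert--Stein theorem \cite{rs}}
Let $L$ be a finite union of complex lines in $\C^2$, and $\mathcal C$ a closed
analytic curve in $\C^2\setminus L$. If each of the lines contains a point
outside the closure of $\mathcal C$, then that closure is an analytic curve in
$\C^2$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Changing the sign of $X$ replaces $\Phi(w)$ by $\Phi(-w)$. We may therefore
assume both means nonnegative, and Corollary~\ref{cor:W} applies. At a point
$s_0$ slightly larger than $s_*$, with $v=\sqrt{2\log(s/s_*)}$, take the branches
\[
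a(s)=w(t(v)),\qquad b(s)=w(t(-v))
\]
of $\Phi^{-1}$, and the corresponding branches $\tilde a,\tilde b$ of
$\tilde\Phi^{-1}$. A \emph{quadruple} $(a,b;\tilde a,\tilde b)$ is any
simultaneous analytic continuation of these four germs. Every quadruple satisfies
\begin{equation}\label{eq:quad}
a-b=\tilde a-\tilde b,\qquad a\ne b,\qquad\tilde a\ne\tilde b .
\end{equation}
A small circuit around $s_*$ changes $v$ to $-v$. So the \emph{swap}
$(b,a;\tilde b,\tilde a)$ of a quadruple is again a quadruple.

\emph{Step 1: labels near $s=1$.} At infinity, $\Phi(w)=1+\mu/w+O(w^{-2})$. If
$\mu=0$, then $\Phi(w)=1+\sigma^2/(2w^2)+O(w^{-3})$. The same expansions hold for
$\tilde\Phi$. Put
\[
\ell(s):=\frac{\mu}{s-1}\quad(\mu>0),\qquad
\ell(s):=\frac{\sigma}{\sqrt{2(s-1)}}\quad(\mu=0).
\]
Invert $\Phi$ near infinity. We obtain a constant $R$ and a punctured disc
$\Delta$ about $1$, on which $|\ell|>4R$, such that for $s\in\Delta$ every
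solution of $\Phi(a)=s$ satisfies
\[
|a-\nu(a)\ell(s)|\le R
\]
for a unique \emph{label} $\nu(a)$. The label lies in $\{0,1\}$ if $\mu>0$, and
in $\{0,1,-1\}$ if $\mu=0$. Each nonzero label belongs to exactly one solution.
We choose $R$ and $\Delta$ to serve for $\tilde\Phi$ as well. By \eqref{eq:quad},
every quadruple over $\Delta$ satisfies
\begin{equation}\label{eq:labels}
\nu(a)-\nu(b)=\nu(\tilde a)-\nu(\tilde b).
\end{equation}

\emph{Step 2: the labels of $a$ and $\tilde a$ agree.} Let $\mu>0$. If
$\nu(a)=1$ then $\nu(b)=0$, so \eqref{eq:labels} forces $\nu(\tilde a)=1$. The
converse is symmetric.

Let $\mu=0$, and take $s_0\in\Delta$ and $\ell(s_0)>0$. The initial quadruple has
labels $(1,-1;1,-1)$. Call a quadruple over $\Delta$ \emph{direct} if its labels
have the form $(i,j;i,j)$, and \emph{reversed} if they have the form
$(i,j;-j,-i)$. If the common value in \eqref{eq:labels} is $0$ or $\pm2$, the
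quadruple is both. If it is $\pm1$, the quadruple is exactly one of the two. We
claim that all quadruples over $\Delta$ are direct, or all are reversed.

If not, there are a quadruple $Q=(a,b;\tilde a,\tilde b)$ that is only direct and
a quadruple $Q'=(a',b';\tilde a',\tilde b')$ that is only reversed. Swaps and
continuation inside $\Delta$ preserve the type, and a circuit around $1$ negates
all labels. By Iversen's theorem we may thus assume that $Q$ and $Q'$ lie over
the same point, with labels
\[
(1,0;1,0)\qquad\text{and}\qquad(1,0;0,-1).
\]
As germs, therefore,
\begin{equation}\label{eq:germs}
a'=a,\qquad\tilde a'\ne\tilde a,\qquad\tilde b'\ne\tilde b .
\end{equation}
Now continue all eight germs along a path close to one that returns $Q$ to the
initial quadruple. The relations \eqref{eq:germs} persist, and $Q$ acquires the
labels $(1,-1;1,-1)$. Each nonzero label has a single owner, so at the end of the
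path
\[
\nu(a')=1,\quad\nu(b')\le0,\qquad\nu(\tilde a')\le0,\quad\nu(\tilde b')\ge0 .
\]
This contradicts \eqref{eq:labels} for $Q'$, and proves the claim.

Replacing $\tilde X$ by $-\tilde X$ replaces $(\tilde a,\tilde b)$ by
$(-\tilde b,-\tilde a)$. So we may assume that all quadruples over $\Delta$ are
direct.

\emph{Step 3: a bounded function on a curve.} By Step~2, $|\tilde a-a|\le2R$ over
$\Delta$. Outside $\Delta\cup\{1\}$ all branches are uniformly bounded, because
$\Phi(\infty)=\tilde\Phi(\infty)=1$. Hence $|\tilde a(s)-a(s)|\le R'$ for every
quadruple over every $s\ne1$, with one constant $R'$.

Let $L$ be the union of the lines $w=\pm d/2$ and $\tilde w=\pm\tilde d/2$. Let
$\mathcal C$ be the irreducible component of
\[
\{(w,\tilde w)\in\C^2\setminus L:\ \Phi(w)=\tilde\Phi(\tilde w)\}
\]
that contains the initial germ $(a,\tilde a)$. Remove from $\mathcal C$ the
discrete set where $\Phi(w)\in\{1,\infty\}$ or
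$\Phi'(w)\tilde\Phi'(\tilde w)=0$. What remains is a connected Riemann surface
with local coordinate $s=\Phi(w)$. A path on it is a continuation of
$(a,\tilde a)$, and after a small perturbation $b$ and $\tilde b$ continue too.
The points $(a(s),\tilde a(s))$ coming from quadruples are therefore dense in
$\mathcal C$, and $|\tilde w-w|\le R'$ on $\mathcal C$.

\emph{Step 4: the function is constant.} By this bound, the distant points of
each line of $L$ lie outside $\overline{\mathcal C}$. So $\overline{\mathcal C}$
is an analytic curve in $\C^2$. By the same bound its projection to the $w$-plane
is proper, hence a finite branched covering. The elementary symmetric functions
of $\tilde w-w$ over the fibres are bounded entire functions, so they are
constant. Thus $\tilde w-w$ takes finitely many values, and is constant on the
connected set $\mathcal C$. The constant is real because the initial germs are
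real. This proves \eqref{eq:main}.
\end{proof}

\begin{corollary}[Uniqueness up to sign]\label{cor:unique}
Let $X$ and $\tilde X$ be admissible and have the same deviations. Then
$\tilde X$ has the law of $X$ or of $-X$ in each of the following cases:

\emph{(i)} both have all exponential moments;

\emph{(ii)} both satisfy \eqref{eq:C}, and $M$ is not a rational function.
\end{corollary}

\begin{proof}
In case (i), $\Phi$ is holomorphic off $\{\pm d/2\}$. It is unbounded near each
of these points, since $M(t)\to\infty$ as $t\to\pm\infty$. The same holds for
$\tilde\Phi$. So $w\mapsto\pm w+c$ maps $\{\pm\tilde d/2\}$ onto $\{\pm d/2\}$,
which forces $\tilde d=d$ and $c=0$. In case (ii), $d=\tilde d=0$ and $\Phi$ has
an essential singularity at $0$, the only point where $\tilde\Phi$ can have one.
Again $c=0$. In both cases $\tilde M(t)=M(\pm t)$.
\end{proof}

\begin{remark}[The known coincidences]
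Both the shift and the change of $d$ in Theorem~\ref{thm:main} occur. Take
$\Phi(w)=w^2/(w^2-1)$. With $d=0$ it gives $M=1/(1-t^2)$, and with $d=2$ it gives
$M=\cosh^2t$. With $d=1$, the shifted function $\Phi(w-\frac12)$ gives
$M=e^{-t}/(2-e^t)$. These are the three laws of~\cite{bms} recalled in the
introduction.
\end{remark}

\begin{remark}[The binomial]
For a nondegenerate Bernoulli variable $B$ and $0<r<1$, the variable $B-r$ falls
under case (i), whether or not $r$ is rational. So the deviations expanded
in~\cite{elezovic} identify the coin, up to reflection about $r$, among all
admissible laws with all exponential moments.
\end{remark}

% =====================================================================
\section{The fold at the mean: no tail assumption}
\label{sec:free}

Say that $X$ has a \emph{critical tail} if $\E e^{tX}<\infty=\E|X|e^{tX}$ for
some real $t\ne0$. A density that decays like $x^{-3/2}e^{-x}$ is an example.

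\begin{theorem}[Only critical tails can imitate]\label{thm:free}
Let $\tilde X$ be centred, satisfy \eqref{eq:C} and have all exponential moments.
Let $X$ be integrable, satisfy \eqref{eq:C} and have the same deviations. Then
$M$ is finite near $0$, and either $X$ has the law of $\tilde X$ or $-\tilde X$,
or $X$ has a critical tail.
\end{theorem}

These hypotheses stand throughout the section. Since $\E|S_n|=O(\sqrt n)$, we
have $\E X=0$. The variance is finite. Indeed, symmetrize the steps; truncating
symmetric steps cannot increase $\E|S_n|$, so the central limit theorem bounds
the truncated variances. The two variances then agree, and we scale them to $1$.

% ---------------------------------------------------------------------
\subsection{All the moments}

The induction below is in the spirit of Ibragimov's converse theorems for
Edgeworth expansions~\cite{ibragimov}.

\begin{proposition}[The formal identity]\label{prop:moments}
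All moments of $X$ are finite. If $t(v)=v+\cdots$ solves $M(t(v))=e^{v^2/2}$ as a
formal series, then $v/t(v)$ and $v/\tilde t(v)$ have the same even part.
\end{proposition}

\begin{proof}
Suppose $\E X^{2k}<\infty$, where $k\ge1$. Put
$P(t)=\sum_{j\le2k}\E X^j\,t^j/j!$ and
$\varphi(\xi)=\E e^{i\xi X}=P(i\xi)+R(\xi)$. Fix $\delta>0$ so small that
$\psi_\theta(\xi):=P(i\xi)+\theta R(\xi)$ satisfies
$e^{-\xi^2}\le|\psi_\theta(\xi)|\le e^{-\xi^2/4}$ for $0\le\xi\le\delta$ and
$0\le\theta\le1$. The formula
$\E|S_n|=\frac2\pi\int_0^\infty\re(1-\varphi^n)\,\xi^{-2}d\xi$ and \eqref{eq:C}
give
\[
\E|S_n|=I_n-\frac2\pi J_n+O(e^{-cn}),
\]
where
\[
I_n=\frac1{\pi i}\int_{-i\delta}^{i\delta}P(t)^n\frac{dt}{t^2},\qquad
J_n=n\int_0^\delta\!\!\int_0^1\re\bigl(R\,\psi_\theta^{\,n-1}\bigr)
\,d\theta\,\frac{d\xi}{\xi^2}.
\]
The path in $I_n$ avoids $0$, where the residue vanishes. Integrate by parts and
substitute $P(t_P(v))=e^{v^2/2}$. Laplace's method gives
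\begin{equation}\label{eq:In}
I_n\sim\sqrt{\frac{2n}\pi}\,\sum_{j\ge0}\frac{(-1)^j(2j-1)!!}{n^j}\,
[v^{2j}]\frac v{t_P(v)} .
\end{equation}
The same computation expands $\E|\tilde S_n|$, with $\tilde t$ in place of $t_P$.
Hence $J_n$ has a complete expansion in the powers $n^{1/2-j}$. Since
$R=o(\xi^{2k})$, we have $J_n=o(n^{3/2-k})$, and therefore
\begin{equation}\label{eq:Jn}
J_n=O(n^{1/2-k}).
\end{equation}

Assume that $\E X^{2k+2}=\infty$, and put
$\kappa(\xi)=\E[X^{2k}\min(1,\xi^2X^2)]$. As $\xi\to0$ we have $\kappa\to0$ and
$\kappa/\xi^2\to\infty$. The Taylor remainders of the cosine and the sine give
\[
(-1)^{k+1}\re R\asymp\xi^{2k}\kappa,\qquad
|\im R|\le C\xi^{2k}\E\bigl[X^{2k}\min(1,\xi|X|)\bigr].
\]
By Cauchy--Schwarz, the last expectation is at most
$C_A\xi+(\kappa\,\E[X^{2k};|X|>A])^{1/2}$ for every $A$. Hence
$\im R=o(\xi^{2k}\kappa^{1/2})$. Since $\arg\psi_\theta=O(\xi^3+|\im R|)$, it
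follows that
\[
\arg\psi_\theta=o(\xi^2),\qquad
\im R\cdot\arg\psi_\theta=o(\xi^{2k+2}\kappa).
\]
Consequently, uniformly in $n$ and $\theta$,
\[
\re\bigl(R\,\psi_\theta^{\,n-1}\bigr)
=|\psi_\theta|^{n-1}\,\re R\,\bigl(1+n\,o(\xi^2)\bigr).
\]
The main term has constant sign, and the range $1\le\xi\sqrt n\le2$ contributes
at least $c\,n^{3/2-k}\kappa(n^{-1/2})$ in modulus. The error term contributes
$o(n^{3/2-k}\kappa(n^{-1/2}))$, because
$\kappa(\xi)\le(1+n\xi^2)\kappa(n^{-1/2})$. As $n\kappa(n^{-1/2})\to\infty$, this
contradicts \eqref{eq:Jn}.

So all moments are finite. Letting $k\to\infty$ in \eqref{eq:In} and
\eqref{eq:Jn} gives the formal identity.
\end{proof}

% ---------------------------------------------------------------------
\subsection{An exponential moment}

We must show that the two tails of $X$ cannot cancel in this identity. The device
is a substitution that makes their contributions positive. On real series modulo
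$z^{n+1}$ put
\[
\|f\|:=7\max_{0\le k\le n}(k+1)^2\,\bigl|[z^k]f\bigr| .
\]
This norm is submultiplicative, because
$\sum_{j=0}^k(k+1)^2(j+1)^{-2}(k-j+1)^{-2}\le4\zeta(2)<7$. Such weighted algebras
are standard in the theory of subexponential sequences~\cite{cnw}. In particular,
if $G$ is analytic at $0$ and $\|f\|$ is small, then
$\|G(f)-G(0)-G'(0)f\|\le C\|f\|^2$. \emph{All constants below are independent of
$n$.}

\begin{proposition}[The formal series converges]\label{prop:exp}
$M$ is finite near $0$.
\end{proposition}

\begin{proof}
\emph{Step 1: reformulation.} Formally, $N(t):=2(M(t)-1)/t^2=\E e^{tZ}$. Here $Z$
is the product of two independent variables, one with law $x^2\Pr\{X\in dx\}$ and
the other with density $2(1-u)$ on $[0,1]$. Change variable by the odd analytic
map $y=\sqrt{2(e^{v^2/2}-1)}$, and put $F(y)=N(t(v))$. Then $t=yF(y)^{-1/2}$, and
Proposition~\ref{prop:moments} says that
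\begin{equation}\label{eq:Omega}
F(y)^{1/2}+F(-y)^{1/2}=\Omega(y)
\end{equation}
is a convergent series, with $\Omega(0)=2$. It suffices to prove that $F$
converges, for then so do $t$, $N$ and $M$.

\emph{Step 2: positivity.} Let $n$ be even and
$p(z)=\sum_{k\text{ odd}}z^k/(k+1)^2$. For $1\le\lambda\le2$, the terms
$1+p+p^2/2$ show that $[z^k]e^{\lambda p}\ge\frac18(k+1)^{-2}$, while
$\|e^{\lambda p}\|\le C$. Hence there are $\varepsilon,K>0$ with the following
property. If $\xi(0)=0$ and $\|\xi-p\|\le\varepsilon$, then
\[
e^{\lambda\xi}\quad\text{and}\quad(K-z)\,e^{\lambda\xi}
\]
have nonnegative coefficients for $1\le\lambda\le2$. Every $\lambda\ge1$ is a sum
of numbers in $[1,2]$, so by multiplication this holds for all $\lambda\ge1$.
Applying it also to $-\xi(-z)$, we obtain
\begin{equation}\label{eq:odd-even}
\bigl|[z^{k-1}]e^{\lambda\xi}\bigr|\le K\,[z^k]e^{\lambda\xi}
\qquad(|\lambda|\ge1,\ k=2,4,\dots,n).
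\end{equation}

\emph{Step 3: the bootstrap.} For small $\rho>0$ put $f=F(\rho p)-1$ and
$\xi=p\,(1+f)^{-1/2}$. Coefficient by coefficient,
\[
f=\E\bigl[e^{\rho Z\xi}-1\bigr]=f_0+f_1,
\]
where $f_0$ and $f_1$ come from $|\rho Z|<1$ and $|\rho Z|\ge1$. Suppose
$\|f\|\le\varepsilon_1$, with $\varepsilon_1$ so small that
$\|\xi-p\|\le\varepsilon$. Then $\|f_0\|\le C\rho\E|Z|$. Since $p$ is odd,
\eqref{eq:Omega} bounds the norm of the even part of $f$ by $C(\rho+\|f\|^2)$. By
\eqref{eq:odd-even}, the norm of the odd part of $f_1$ is at most $K$ times that
of its even part. Altogether,
\[
\|f\|\le\varepsilon_1\quad\Longrightarrow\quad\|f\|\le C_1(\rho+\|f\|^2).
\]
Decrease $\varepsilon_1$ so that $C_1\varepsilon_1\le\frac12$, and choose a small
$\rho_0$ with $2C_1\rho_0<\varepsilon_1$. The norm $\|f\|$ is continuous in
$\rho$ and vanishes at $\rho=0$. Hence $\|f\|\le2C_1\rho$ for all $\rho\le\rho_0$
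and all even $n$. So $F(\rho_0p(z))$ converges, and $F$ converges because
$p'(0)\ne0$.
\end{proof}

% ---------------------------------------------------------------------
\subsection{The ends of the interval}

Let $s_1\in(1,\infty]$ be the smaller of the limits of $M$ at the two ends of the
interval on which it is finite. For $1<s<s_1$ let $x(s)>0>-y(s)$ be the two real
solutions of $M=s$. By Propositions~\ref{prop:moments} and~\ref{prop:exp} and
analytic continuation,
\begin{equation}\label{eq:xy}
\frac1{x(s)}+\frac1{y(s)}=\Psi(s):=\frac1{\tilde x(s)}+\frac1{\tilde y(s)},
\qquad1<s<s_1 .
\end{equation}
The function $\Psi$ is analytic on all of $(1,\infty)$ and tends to $0$ at
infinity.

\begin{proposition}[The first singularity]\label{prop:edge}
If $s_1<\infty$, then $M'(x(s))$ or $M'(-y(s))$ is unbounded as $s\uparrow s_1$.
In particular $X$ has a critical tail.
\end{proposition}

\begin{proof}
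The limits $x_1,y_1$ of $x,y$ at $s_1$ are finite, $M(x_1)=M(-y_1)=s_1$, and one
of these two points is an end of the interval. Suppose both derivatives stay
bounded. Take $s_0\in[\frac12(1+s_1),s_1)$, and write $x_0=x(s_0)$, $y_0=y(s_0)$,
$m_+=M'(x_0)$ and $m_-=-M'(-y_0)$. These four numbers are bounded above and away
from zero, and the constants below do not depend on $s_0$.

This time let $p(z)=\sum_{k\ge1}z^k/(k+1)^2$. Define $\xi,\eta,f,g$ by
\begin{gather*}
x(s_0+\rho p)=x_0+\rho\xi,\qquad y(s_0+\rho p)=y_0+\rho\eta,\\
f=p-m_+\xi,\qquad g=p-m_-\eta .
\end{gather*}
The equation $M(x_0+\rho\xi)=s_0+\rho p$ reads
\begin{equation}\label{eq:f}
f=\rho^{-1}\E\bigl[e^{x_0X}\bigl(e^{\rho X\xi}-1-\rho X\xi\bigr)\bigr].
\end{equation}

Suppose $\|f\|+\|g\|\le1$. Then $\xi$ and $\eta$ have bounded norms and
nonnegative coefficients. In \eqref{eq:f}, the event $X>0$ contributes a series
with nonnegative coefficients. The event $X\le0$ contributes a series of norm
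$O(\rho)$ for small $\rho$. The same decomposition holds for $g$. On the other
hand, linearizing \eqref{eq:xy} at $s_0$ gives
\[
\Bigl\|\frac{f}{x_0^2m_+}+\frac{g}{y_0^2m_-}\Bigr\|\le C\rho .
\]
The two nonnegative parts cannot cancel, so $\|f\|+\|g\|\le C\rho$.

Both $f$ and $g$ are continuous in $\rho$ and tend to $0$ with $\rho$. The bound
therefore holds up to some $\rho_0>0$ independent of $n$ and $s_0$. Let
$n\to\infty$ and sum the nonnegative part of \eqref{eq:f} at $z=1$. Since
$\xi(1)\ge[z]\xi=1/(4m_+)$, we get $M(x_0+c\rho_0)<\infty$ with $c>0$ fixed.
Likewise $M(-y_0-c\rho_0)<\infty$. For $s_0$ close to $s_1$ this passes beyond
both $x_1$ and $-y_1$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
If $s_1<\infty$, apply Proposition~\ref{prop:edge}. If $s_1=\infty$, then
\eqref{eq:xy} shows that $x(s)$ and $y(s)$ tend to infinity. So $X$ has all
exponential moments, and Corollary~\ref{cor:unique}(i) applies.
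\end{proof}

\begin{corollary}[The normal law]\label{cor:normal}
Let $X$ satisfy \eqref{eq:C} and $\E|S_n|=\sqrt{2n/\pi}+O(n^{-K})$ for every $K$.
Then $M$ is finite near $0$. If $X$ is not standard normal, it has a critical
tail, and $M$ has a zero in its open strip of convergence. In particular, $X$ is
standard normal if it has a log-concave density or is infinitely divisible.
\end{corollary}

\begin{proof}
A log-concave density has no critical tail, and an infinitely divisible $M$ has
no zero in its strip. So only the existence of the zero needs proof. If $X$ is
not standard normal, then $u_1:=\log s_1$ is finite. In terms of $u=\log s$ we
have $\Psi=\sqrt{2/u}$; let $\Psi_1$ be its value at $u_1$. The map
\[
z=\frac{\Psi_1}{2/t-1/x_1+1/y_1}
\]
sends the disc with diameter $[-y_1,x_1]$ onto the unit disc, with $0\mapsto0$
and $x_1\mapsto1$.

Suppose $M$ has no zero in the strip. Then $f=\log M/(2u_1-\log M)$, as a
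function of $z$, maps the unit disc into itself and has a double zero at $0$.
Moreover $|f|<1$ at the nonreal boundary points, so $f/z^2$ is not a unimodular
constant. The Schwarz--Pick lemma gives $1-f/z^2\ge c(1-z)$ on $(0,1)$, with
$c>0$. Hence $\liminf_{z\uparrow1}(1-f)/(1-z)>2$. Since
\[
1-f\sim\frac{2(u_1-u)}{u_1},\qquad
1-z\sim\frac2{\Psi_1}\Bigl(\frac1x-\frac1{x_1}\Bigr),
\]
this says that, at $u_1$,
\[
\Bigl|\frac d{du}\frac1x\Bigr|<\frac{\Psi_1}{2u_1}
=\Bigl|\frac{d\Psi}{du}\Bigr| .
\]
By \eqref{eq:xy} the derivative of $1/y$ does not vanish there, so $M'(-y_1)$ is
finite. Symmetrically, $M'(x_1)$ is finite. This contradicts
Proposition~\ref{prop:edge}.
\end{proof}

% =====================================================================
\section{The fold in the tail, and the limits of uniqueness}
\label{sec:example}

A square-root branch point of $M$ is a regular point of its inverse, so it can go
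unnoticed by $W$. At a prescribed centre this really happens.

\begin{theorem}[A smooth law with Gaussian deviations]\label{thm:example}
There is $\mu_0$ such that, whenever $|\mu|\ge\mu_0$, some non-normal $X$ with a
strictly positive real-analytic density, and with $M$ finite near $0$, satisfies
\[
\E|S_n|=\E|n\mu+\sqrt n\,G|\qquad\text{for all }n\ge1,
\]
where $G$ is standard normal. Both tails of $X$ are critical.
\end{theorem}

We add the same function to the two branches of $1/t$, which leaves their
difference unchanged. Positivity then comes from a uniform saddle-point estimate,
as in the theory of large powers of analytic functions~\cite{deangelis}.

\begin{proof}
By reflection and scaling it suffices to imitate the normal law with mean and
variance $2V$, for all large $V$. Its generating function is $e^{Vu(z)}$, with
$u(z)=z(z+2)$.

\emph{Step 1: the change of variable.} Put
\begin{equation}\label{eq:tz}
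\frac1{t(z)}=\frac1z+g(u(z)),\qquad
g(u)=\frac{\alpha}{u-2\delta}-\frac{\beta}{u-\delta},\qquad\alpha=\delta^{3/2}.
\end{equation}
We take $\delta>0$ small, then $\beta>0$ small in terms of $\delta$, and finally
$V$ large.

For $\beta=0$ call the function $t_0$. Its finite poles are the roots of
$z^2+(2+\alpha)z-2\delta$, with residues $-\alpha z^2/(2z+2+\alpha)$. For
$\beta>0$ we have $t=t_0+\beta t_0^2/(u-\delta-\beta t_0)$. Two further simple
poles appear near the roots of $u=\delta$, with residues asymptotic to
$\beta t_0^2/u'$. Thus
\[
t(z)=z+\beta-\alpha+\sum_{j=1}^4\frac{r_j}{z-z_j},
\]
with real poles and residues satisfying
\begin{gather*}
z_1+2\sim-\delta,\qquad z_2+2\sim-\delta/2,\qquad
z_3\sim\delta/2,\qquad z_4\sim\delta,\\
r_1\sim2\alpha,\qquad r_2=O_\delta(\beta),\qquad
0<r_3=O_\delta(\beta),\qquad r_4\sim-\alpha\delta^2/2 .
\end{gather*}
The derivative $t'=1-\sum r_j(z-z_j)^{-2}$ is close to $1$ on $[-1,0]$. It is
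negative at $-2$, since $\alpha/\delta^2$ is large, and it tends to $-\infty$ at
$z_3$. So it has zeros $\sigma_-\in(-2,-1)$ and $\sigma_+\in(0,z_3)$ with $t'>0$
between them. Define
\begin{equation}\label{eq:density}
f(x):=\frac1{2\pi i}\int_{\re z=-1}e^{Vu(z)-xt(z)}\,t'(z)\,dz .
\end{equation}
This is an entire function of $x$, real on $\R$.

\emph{Step 2: contours of descent.} For $\sigma\in[\sigma_-,-1)$ put
$\epsilon=-1$ and $j_0=1$. For $\sigma\in[-1,\sigma_+]$ put $\epsilon=1$ and
$j_0=3$. Consider the contour
\[
z=\sigma+\zeta,\qquad\zeta=iy+\epsilon m/8,\qquad m=\min(1,y^2),\quad y\in\R .
\]
Since $|\sigma+1|\le\frac32$, on this contour
\begin{equation}\label{eq:u-descent}
\re\bigl(u(z)-u(\sigma)\bigr)\le-y^2/2 .
\end{equation}

Write $l_j=\sigma-z_j$. As $|l_j|\le3$, we have $|l_j+\zeta|\ge|l_j|$. Therefore
the numbers $q_j:=\re\bigl((l_j+\zeta)^{-1}-l_j^{-1}\bigr)$ satisfy
$|q_j|\le18\,m/|l_j|^3$. For $|y|\ge1$ this is immediate, and for $|y|\le1$ it
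follows from
\[
\frac1{l+\zeta}-\frac1l=-\frac{\zeta}{l^2}+\frac{\zeta^2}{l^2(l+\zeta)} .
\]
For the pole $j_0$ we have $r_{j_0}>0$ and $\epsilon l_{j_0}<0$, so
$\epsilon r_{j_0}q_{j_0}\ge0$. For the others,
\[
\sum_{j\ne j_0}|r_j|/|l_j|^3=O(\alpha/\delta)+O_\delta(\beta),
\]
which is as small as we please. Hence
\begin{equation}\label{eq:t-descent}
\epsilon\,\re\bigl(t(z)-t(\sigma)\bigr)\ge m/16 .
\end{equation}

\emph{Step 3: positivity.} The ratio $u'/t'$ runs from $-\infty$ to $+\infty$ on
$(\sigma_-,\sigma_+)$. Given $x\in\R$, choose $\sigma$ there with
$x=Vu'(\sigma)/t'(\sigma)$. The exponent in \eqref{eq:density} is then
$T\psi(z)$, where
\[
T=V/t'(\sigma)\ge cV,\qquad\psi(z)=t'(\sigma)u(z)-u'(\sigma)t(z).
\]
Move the contour to that of Step~2; no pole is crossed. We have
$\psi'(\sigma)=0$, and by \eqref{eq:u-descent} and \eqref{eq:t-descent},
\[
\re\bigl(\psi(z)-\psi(\sigma)\bigr)
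\le-\tfrac12t'(\sigma)y^2-\tfrac1{16}|u'(\sigma)|\,m\le-cm .
\]
Here $c>0$ is uniform, because $t'$ and $u'$ have no common zero on
$[\sigma_-,\sigma_+]$. In particular $\psi''(\sigma)\ge2c$.

The amplitude $t'$ degenerates at $\sigma_\pm$. But
$\int\psi'e^{T\psi}dz=0$, and this lets us rewrite \eqref{eq:density} as
\[
f(x)=\frac{t'(\sigma)}{2\pi i}\int
\frac{t'(\sigma)t'(z)+u'(\sigma)u'(z)}{t'(\sigma)^2+u'(\sigma)^2}\,
e^{T\psi(z)}\,dz .
\]
The new amplitude equals $1$ at $z=\sigma$ and is $O(1+|y|)$. Both it and $\psi$
are uniformly bounded and holomorphic on a disc of fixed radius about $\sigma$.
For $|y|\ge1$ we have $|e^{T(\psi(z)-\psi(\sigma))}|\le e^{-cT/2-Vy^2/4}$.
Laplace's method gives, as $V\to\infty$ and uniformly in $x\in\R$,
\[
f(x)=\frac{t'(\sigma)\,e^{T\psi(\sigma)}}{\sqrt{2\pi T\psi''(\sigma)}}\,
\bigl(1+o(1)\bigr).
\]
So $f>0$ on all of $\R$ once $V$ is large.

\emph{Step 4: the generating function.} On the strip $|\re z+1|\le\frac12$, both
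$t-z$ and $t'-1$ are small. So $t$ is univalent there and covers the strip
$|\re t+1|\le\frac14$. On the latter define $M$ by
\[
M(t(z))=e^{Vu(z)} .
\]
It has Gaussian decay on vertical lines, and \eqref{eq:density} is its inverse
Laplace transform. Hence $\int e^{tx}f(x)\,dx=M(t)$ on that strip.

The defining formula continues $M$ analytically along the interval
$(t(\sigma_-),t(\sigma_+))$. Since $f>0$, the Landau--Pringsheim theorem shows
that the integral converges to $M$ on this whole interval, which contains
$t(0)=0$. As $t'(0)=1$, we get $M(0)=1$ and $M'(0)=2V$. Thus $f$ is the density
of a variable $X$ with mean $2V$. At $t(\sigma_\pm)$ the function $M$ is finite
and $M'$ is infinite. Both tails are critical, and $X$ is not normal.

\emph{Step 5: the deviations.} By \eqref{eq:tz},
\begin{align*}
\E S_n^-&=\frac1{2\pi i}\int_{\re t=-1}M(t)^n\frac{dt}{t^2}\\
&=\frac1{2\pi i}\int_{\re z=-1}e^{nVu(z)}
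\Bigl(\frac1{z^2}-g'(u(z))\,u'(z)\Bigr)dz .
\end{align*}
On $z=-1+iy$ the function $u$ is even in $y$ and $u'$ is odd, so the term
containing $g$ integrates to zero. What remains is $\E S_n^-$ for the normal
walk. The means agree too, and $\E|S_n|=n\E X+2\E S_n^-$.
\end{proof}

\begin{remark}[Even the variance is lost]
Since $z=t+g(0)t^2+\cdots$, the variance of the example is $2V(1+2g(0))$, and
$g(0)<0$. The theorem also shows that in Corollary~\ref{cor:unique} the
meromorphy of the second generating function cannot be replaced by a smooth
density and an exponential moment.
\end{remark}

\begin{remark}[What remains at the mean]\label{rem:open}
Theorem~\ref{thm:example} answers the two questions of~\cite{lara} in their
version about a distant centre: the example has a density and all moments. It
says nothing about $\mu=0$ or small $\mu$. At $\mu=0$,
Corollary~\ref{cor:normal} shows that a counterexample with a density would have
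an exponential moment, a critical tail and a complex zero of $M$. We have neither
constructed nor excluded such a law.
\end{remark}

% =====================================================================
\end{document}
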